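# Limits of Automated Expected Value Analysis of Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avanzini, Moser and Schaper bound the expected results of recursive probabilistic programs by first-order procedure summaries with logical variables. We determine how rich the template language must be for this method to be complete on finite-data programs with sampling and non-deterministic choice. For each rational $\varepsilon\in(0,1)$ we give a program with four procedures and three data values whose expected result is $\varepsilon$, but for which every inductive summary proving a bound below $1$ defines the integers over the real field. With real-valued logical variables, piecewise polynomial, exponential and logarithmic templates therefore prove only the trivial bound. An expansion of the real field suffices for all finite-data programs if and only if it defines the integers. A second finite-data program of value $\varepsilon$ has no computably enumerable inductive summary for any bound below $1$, even with integer-valued logical variables. The oracles that suffice for all true rational bounds on finite-data programs are exactly those of PA degree.

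**Keywords:** probabilistic programming, expected value analysis, recursion, templates, incompleteness

## 1 Introduction

The *inference* of expected result values of probabilistic programs becomes much harder in the presence of recursion. A procedure denotes a map from post-expectations to pre-expectations, and the post-expectation changes along the call stack. Avanzini, Moser and Schaper [3] replace this higher-order object by a pair of first-order *templates* that share *logical variables*. Each call instantiates these variables afresh. The method is sound, and it is implemented in the tool `ev-imp`.

For several benchmarks, the authors attribute the remaining imprecision to the template language, which lacks logarithms. This raises the question of how far better templates and solvers can take the method. We study it for programs over *finite data*. Here every post-expectation is a finite vector, so any failure is due to the first-order treatment of recursion.

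The strongest earlier limitation we know follows from work of Etessami and Yannakakis [10], who showed that no algorithm approximates the values of such programs. Consequently, every class of templates whose valid instances can be enumerated fails on *some* program. In that argument the program depends on the class, and classes with undecidable constraints may escape. We give fixed programs that apply to all template languages at once, and we show that the resulting restrictions are exact.

**Contributions.** No result below restricts the number of logical variables.

1. A small explicit program has expected result $\varepsilon$, yet every inductive summary that proves a bound below $1$ defines $\mathbb Z$ over the real field. A variant with unbounded results has expected result $1$ and bounded expected running time. For it, the same holds of every *finite* bound (Theorem 4.3).
2. An expansion of the real field yields a complete method for finite-data programs exactly if it defines $\mathbb Z$ (Theorem 4.4).
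3. Adding computable functions, such as the floor function, does not restore completeness. A second finite-data program of value $\varepsilon$ has no computably enumerable inductive summary for any bound below $1$. Proving all true rational bounds on finite-data programs takes exactly a PA degree (Theorems 5.1 and 5.2).

On finite data, the obstruction needs sampling, non-determinism and non-tail recursion together. If one of them is absent, piecewise linear templates are exact (Proposition 4.5).

**Outline.** Section 2 presents the examples, and Section 3 fixes the language and the notion of summary. Sections 4 and 5 treat definability and computability. Sections 6 and 7 discuss related work and conclude. The cited results are stated in Appendix A, and all proofs are in Appendix B.

## 2 Expected Value Analysis, Obstructed

Figure 1 starts from a variant of `balls`, the leading example of [3]. The guard `(*)` is a non-deterministic choice, resolved by a scheduler that maximises the expectation. We write `hit(b)` for `min(b + Bernoulli(1/3), 2)`. The map `swap` fixes $0$ and exchanges $1$ and $2$.

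**Figure 1.** The examples. The program $\mathsf P_\varepsilon$ consists of (a)–(d).

```
(a) def balls():
      if (*) { return 0 };
      if (Bernoulli(1/4)) { return 2 };
      b := balls(); return hit(b)

(b) def audit():
      if (Bernoulli(1/2)) { b := balls(); return swap(b) };
      b := audit(); return hit(b)

(c) def race():
      if (*) { if (Bernoulli(ε)) { return 1 } else { return 2 } };
      r := race();
      if (r == 1) { s := audit(); if (s == 2) { return 1 } };
      if (r == 2) { if (Bernoulli(2/5)) { return 2 } };
      return 0

(d) def main():
      r := race();
      if (r == 1) { return 1 };
      if (r == 2) { return 0 };
      return main()

(e) def bet():
      if (*) { return 1 };
      s := audit();
      if (s == 2) { if (Bernoulli(1/2)) { return 5 * bet() } };
      return 0
```

**Balls in a bin.** Suppose the scheduler stops `balls` after $n$ recursive calls. The probabilities of returning $0$ and $1$ are then
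$$(x,y)=(2^{-n},\,n2^{-n-1}).$$
These points span a convex set with infinitely many edges. For each $j\ge0$, one edge lies on the line $2y-jx=2^{-j-1}$. A summary of `balls` describes a convex superset. A logarithmic template could describe the smooth curve through the vertices, but that curve bulges beyond every edge. In effect, it lets the scheduler throw a fractional number of balls.

**Auditing every edge.** The procedure `audit` recurses to a random depth $j$ and calls `balls` there. The post-expectation of that call measures $2y-jx$. The maximal probability that `audit` returns $2$ is $2/5$, and a summary that proves this bound must be tight on every edge. The integers can then be read off from the vertices.

**Amplification.** The procedure `race` compares $n$ successes of `audit` with $n$ successes of a coin of bias $2/5$. The scheduler chooses $n$ while the stack grows, before it learns which side is played. The procedure `main` repeats the race until one side wins. Since `audit` has no advantage, `main` returns $1$ with probability at most $\varepsilon$. If a summary grants `audit` any advantage, however small, long races drive the provable bound to $1$.

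## 3 A Probabilistic Language over Finite Data

**Syntax.** Let $D=\{0,\dots,N\}$ with $N\ge2$. Commands are given by
$$C::=\mathtt{return}\ d\ \mid\ C\oplus_pC\ \mid\ C\mathbin{\square}C\ \mid\ r:=f();\,C_r ,$$
where $d\in D$ and $p\in(0,1)$ is rational. A call has one continuation $C_r$ for each result $r\in D$. A *finite-data program* is a finite set of procedures $f$ with bodies $\mathrm{body}_f$. This is a fragment of the language of [3]. Listings (a)–(d) take this form once their local variables are unfolded.

**Weakest pre-expectation semantics.** An environment $\eta$ assigns a monotone map $\eta_f:[0,\infty]^D\to[0,\infty]$ to each procedure. As in [3], put
$$
\begin{aligned}
\mathsf{et}^\eta[\mathtt{return}\ d]\,c&=c(d),\\
\mathsf{et}^\eta[C\oplus_pC']\,c&=p\cdot\mathsf{et}^\eta[C]\,c+(1-p)\cdot\mathsf{et}^\eta[C']\,c,\\
\mathsf{et}^\eta[C\mathbin{\square}C']\,c&=\max(\mathsf{et}^\eta[C]\,c,\ \mathsf{et}^\eta[C']\,c),\\
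\mathsf{et}^\eta[r:=f();C_r]\,c&=\eta_f(r\mapsto\mathsf{et}^\eta[C_r]\,c).
\end{aligned}
$$
Let $\Phi(\eta)_f=\mathsf{et}^\eta[\mathrm{body}_f]$. The semantics of $f$ is given by the least fixed point, $\mathsf{et}[f]=\sup_n\Phi^n(0)_f$.

We write $\mathbf e_d$ for the $d$-th unit vector, both as a distribution and as a post-expectation. The *value* of a program $P$ with a procedure `main` is $\mathrm{val}(P)=\mathsf{et}[\mathtt{main}]\,\mathbf e_1$. If `main` returns only $0$ or $1$, this is its maximal expected result.

**Summaries.** A *summary* $S$ assigns to each procedure $f$:

- a set $\Gamma_f\subseteq\mathbb R^{m_f}$ of admissible values for its logical variables;
- a post-expectation $k_f:\Gamma_f\to\mathbb R_{\ge0}^D$;
- a pre-expectation $h_f:\Gamma_f\to\mathbb R_{\ge0}$.

These sets and functions are arbitrary. The best bound that instantiation yields for a call is
$$S_f(c)=\inf\{h_f(\ell):\ell\in\Gamma_f,\ c\le k_f(\ell)\},\qquad\inf\emptyset=\infty .$$
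This makes $S$ an environment. We call $S$ *inductive* if
$$\mathsf{et}^S[\mathrm{body}_f]\,(k_f(\ell))\le h_f(\ell)\qquad\text{for all }f\text{ and all }\ell\in\Gamma_f. \tag{1}$$
It *proves the bound* $\beta$ if $S_{\mathtt{main}}(\mathbf e_1)\le\beta$. The constant summary $k=h=1$ always proves the bound $1$.

Every solution of the constraints in [3, Section 4] gives an inductive summary. (We read their side conditions for a call under the logical context of the caller.) At a call, those constraints select one instance whose post-expectation dominates the continuation. At a choice, they select a term that dominates both branches. By induction on commands, the resulting term dominates the left side of (1). Our lower bounds thus apply however the instantiations are chosen.

Our upper bounds use *direct* summaries, where $\Gamma_f=[0,1]^D$, $k_f(\ell)=\ell$, and $h_f$ is monotone with values in $[0,1]$. Here (1) says that $\Phi(h)\le h$ on $[0,1]^D$. The instantiations that [3] requires are then the continuations themselves. The *canonical* summary is the direct summary with $h_f=\mathsf{et}[f]$. It is inductive and proves $\mathrm{val}(P)$.

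**Forward invariants.** Let $K$ assign to each $f$ a non-empty compact set $K_f$ of subdistributions on $D$. Define
$$
\begin{aligned}
\mathsf{post}_K(\mathtt{return}\ d)&=\{\mathbf e_d\},\\
\mathsf{post}_K(C\oplus_pC')&=\{p\nu+(1-p)\nu':\nu\in\mathsf{post}_K(C),\ \nu'\in\mathsf{post}_K(C')\},\\
\mathsf{post}_K(C\mathbin{\square}C')&=\mathsf{post}_K(C)\cup\mathsf{post}_K(C'),\\
\mathsf{post}_K(r:=f();C_r)&=\Big\{\sum_r\mu(r)\,\nu_r:\mu\in K_f,\ \nu_r\in\mathsf{post}_K(C_r)\Big\}.
\end{aligned}
$$
We call $K$ a *forward invariant* if each $K_f$ is convex and contains $\mathsf{post}_K(\mathrm{body}_f)$. Throughout, a *distribution* has total mass exactly $1$, and $\langle\mu,c\rangle=\sum_d\mu(d)c(d)$. The next proposition adapts the duality between transformers and convex sets of McIver and Morgan [16] to summaries.

**Proposition 3.1 (Duality).**

(a) *If $K$ is a forward invariant, then $\mathsf{et}[f]\,c\le\max_{\mu\in K_f}\langle\mu,c\rangle$ for all $c\in\mathbb R^D_{\ge0}$.*

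(b) *If $S$ is inductive, then the sets*
$$K^S_f=\{\mu\text{ a subdistribution}:\ \langle\mu,k_f(\ell)\rangle\le h_f(\ell)\text{ for all }\ell\in\Gamma_f\}$$
*form a forward invariant. Moreover, $\langle\mu,c\rangle\le S_f(c)$ for all $\mu\in K_f^S$ and $c\in\mathbb R^D_{\ge0}$.*

## 4 Limits of Inference

We first make the two steps of Section 2 precise.

**Lemma 4.1 (Rigidity).** *Consider the procedures `balls` and `audit` over $D=\{0,1,2\}$.*

(a) *Some forward invariant has $\nu(2)\le2/5$ for all $\nu\in K_{\mathtt{audit}}$. Moreover, $\mathsf{et}[\mathtt{audit}]\,\mathbf e_2=2/5$.*

(b) *Let $K$ be a forward invariant with $\nu(2)\le2/5$ for all distributions $\nu\in K_{\mathtt{audit}}$. Then for all real $t\ge1$,*
$$\psi(t):=\max\Big\{x:\big(x,\ \tfrac{tx}2,\ 1-x-\tfrac{tx}2\big)\in K_{\mathtt{balls}}\Big\}=\frac{2^{-\lfloor t\rfloor}}{1+t-\lfloor t\rfloor}.$$
*In particular, $t\ge1$ is an integer if and only if $2\psi(t)=3\psi(t+\frac12)$.*

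Let $g$ be a procedure of a finite-data program $P$, and let $\theta,\varepsilon\in(0,1)$ be rational. The program $\mathrm{Amp}(g,\theta,\varepsilon)$ extends $P$ by Listings (c) and (d), with $g$ in place of `audit` and $\theta$ in place of $2/5$.

**Lemma 4.2 (Amplification).**

(a) *If $P$ has a forward invariant with $\nu(2)\le\theta$ for all $\nu\in K_g$, then $\mathrm{Amp}(g,\theta,\varepsilon)$ has value $\varepsilon$.*

(b) *If an inductive summary $S$ of $\mathrm{Amp}(g,\theta,\varepsilon)$ proves a bound below $1$, then $\nu(2)\le\theta$ for all distributions $\nu\in K^S_g$.*

**Theorem 4.3 (Summaries define the integers).** *In each of the following cases, $\mathbb Z$ is first-order definable in $(\mathbb R,+,\cdot,<,\Gamma_{\mathtt{balls}},k_{\mathtt{balls}},h_{\mathtt{balls}})$.*

(a) *$S$ is an inductive summary of `balls` and `audit` with $S_{\mathtt{audit}}(\mathbf e_2)\le2/5$.*

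(b) *$S$ is an inductive summary of $\mathsf P_\varepsilon$ that proves a bound below $1$. Here $\varepsilon\in(0,1)$ is rational, and $\mathrm{val}(\mathsf P_\varepsilon)=\varepsilon$.*

(c) *$S$ is an inductive summary of `balls`, `audit` and `bet`, with the definitions read over $D=\mathbb N$, and $S_{\mathtt{bet}}(\mathrm{id})<\infty$. The maximal expected result of `bet` is $1$, and under every scheduler it makes at most $14$ calls in expectation.*

**Template languages.** We model a template language as an expansion $\mathcal R$ of $(\mathbb R,+,\cdot,<)$. A summary is *$\mathcal R$-definable* if all $\Gamma_f$, $k_f$ and $h_f$ are definable in $\mathcal R$, with real parameters allowed.

**Theorem 4.4 (Complete template languages).** *The following are equivalent.*

(i) *$\mathcal R$ defines $\mathbb Z$.*

(ii) *Every finite-data program $P$ has an $\mathcal R$-definable inductive summary that proves $\mathrm{val}(P)$.*

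(iii) *$\mathsf P_{1/2}$ has an $\mathcal R$-definable inductive summary that proves a bound below $1$.*

The worked examples of [3] treat logical variables as reals; for instance, they instantiate $\ell$ by $\ell+\frac15$. Their templates are definable in the real field. Adding exponentials, logarithms and real powers gives an o-minimal structure (Theorem A.1), which does not define $\mathbb Z$. Such templates prove no bound below $1$ for $\mathsf P_\varepsilon$ and no finite bound for `bet`, regardless of degree or number of case distinctions. The same holds for every $\mathcal R$ with a decidable theory.

**Which features are needed.** The following observations use standard arguments. A *tail call* is a call of the form $r:=f();\ \mathtt{return}\ r$.

**Proposition 4.5.** *Let $P$ be a finite-data program.*

(a) *If $P$ has no $\square$, or no $\oplus_p$, or only tail calls, then its canonical summary is piecewise linear with algebraic coefficients.*

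(b) *Let $\rho_n$ be the supremum over all schedulers of the probability that the call depth of `main` exceeds $n$. Then a piecewise linear inductive summary with rational coefficients proves $\mathrm{val}(P)+\rho_n$.*

The program $\mathsf P_\varepsilon$ has non-terminating schedulers. Part (b) shows that on finite data no gap is possible when $\rho_n\to0$. For terminating programs, one can only obstruct exact bounds or use unbounded results, as in Theorem 4.3(a) and (c).

## 5 Limits of Automation

Theorem 4.3 leaves an apparent way out. One could admit integer-valued logical variables, as the formal development in [3, Section 4] does, together with arbitrary computable functions. The constraints would then be left to a stronger prover. We show that this is not enough either.

**Effective summaries.** The *rational consequences* of a summary are the sets
$$E_f=\{(c,z)\in\mathbb Q^D\times\mathbb Q:\ \exists\ell\in\Gamma_f.\ h_f(\ell)<z\text{ and }c(d)<k_f(\ell)(d)\text{ for all }d\}.$$
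A summary is *effective* if every $E_f$ is computably enumerable (c.e.). It is *$X$-effective* if they are c.e. relative to an oracle $X\subseteq\mathbb N$.

This is a weak requirement. It holds whenever each $\Gamma_f$ is a c.e. set of integer or rational vectors on which $k_f$ and $h_f$ can be computed to any precision. It also holds for semialgebraic summaries with algebraic coefficients. It does not require that (1) can be checked.

An oracle has *PA degree* if it computes a function $F:\mathbb N\to\{0,1\}$ with $F(n)\ne\varphi_n(n)$ whenever $\varphi_n(n)$ is defined. Here $\varphi_n$ is the $n$-th partial computable function. By diagonalisation, no such $F$ is computable.

**Theorem 5.1 (No effective summary).** *For each rational $\varepsilon\in(0,1)$ there is a finite-data program $\mathsf Q_\varepsilon$ of value $\varepsilon$ with the following property. If an $X$-effective inductive summary of $\mathsf Q_\varepsilon$ proves a bound below $1$, then $X$ has PA degree. In particular, no effective inductive summary proves such a bound.*

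**Theorem 5.2 (Complete oracles).** *The following are equivalent.*

(i) *$X$ has PA degree.*

(ii) *For every finite-data program $P$ and rational $\beta\ge\mathrm{val}(P)$, some $X$-effective inductive summary proves $\beta$.*

(iii) *Some $X$-effective inductive summary of $\mathsf Q_{1/2}$ proves a bound below $1$.*

In the rest of this section we build the components of $\mathsf Q_\varepsilon$. We take $D$ large enough to code the finitely many tuples used below. A caller treats any result outside the intended range as a fixed value inside it.

**Polynomials from bins.** Let $B$ be a command with results in a finite set $U$. For each $u\in U$, let $a_u$ be a rational distribution on $\{0,1,2\}$ and let $q_u\in\mathbb Z[x_1,\dots,x_s]^3$. Assume that the three components of $q_u$ sum to zero, and that component $d$ is zero whenever $a_u(d)=0$.

Let $\Delta$ bound all degrees, and expand
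$$q_u(x)=\sum_{j\in\{0,\dots,\Delta\}^s}\gamma_{u,j}\prod_{i}\binom{x_i}{j_i}.$$
Put $\gamma_{u,j}=0$ if some $j_i=\Delta+1$. The vectors $\gamma_{u,j}$ inherit both assumptions on $q_u$. Hence all $a_u+\kappa\gamma_{u,j}$ are distributions for every sufficiently small rational $\kappa>0$.

A fresh procedure `bins` chooses non-deterministically among the following $s+1$ branches.

- Run $B$, obtain $u$, and return $(u,0,\dots,0)$.
- For $i=1,\dots,s$: call $(u,j):=\mathtt{bins}()$, replace $j_i$ by $\min(j_i+\mathrm{Bernoulli}(\frac12),\Delta+1)$, and return $(u,j)$.

The command $C$ calls $(u,j):=\mathtt{bins}()$ and returns a sample from $a_u+\kappa\gamma_{u,j}$. For $x\in\mathbb N^s$, put $|x|=\sum_ix_i$ and
$$o(\tau,x)=\sum_u\tau(u)\big(a_u+\kappa2^{-|x|}q_u(x)\big).$$

**Lemma 5.3 (Polynomial perturbations).** *Let $O_K=\{o(\tau,x):\tau\in\mathsf{post}_K(B),\ x\in\mathbb N^s\}$.*

(a) *Every forward invariant $K$ satisfies $O_K\subseteq\mathsf{post}_K(C)$.*

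(b) *Given sets $K_f$ for the other procedures, there is a compact convex set $K_{\mathtt{bins}}$ that contains $\mathsf{post}_K(\mathrm{body}_{\mathtt{bins}})$ and for which $\mathsf{post}_K(C)$ is the closed convex hull of $O_K$.*

**Accumulating perturbations.** These perturbations decay exponentially in $|x|$. To remove the decay, we let a procedure call itself four times and return one of the four results at random. This step preserves every distribution, so arbitrarily small perturbations of it accumulate over the recursion.

**Lemma 5.4 (Representation).** *Let $w_0,w_1,w_2\in\mathbb Z[x_1,\dots,x_s]$ be non-negative on $\mathbb N^s$, with positive sum $W$. Put $\pi(x)=(w_0(x),w_1(x),w_2(x))/W(x)$, and assume that some $\pi(x^\circ)$ has three positive entries. Let $\Pi$ be the closed convex hull of $\pi(\mathbb N^s)$. There is a finite-data program with a procedure `gen` such that*

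(a) *some forward invariant has $K_{\mathtt{gen}}=\Pi$, and*

(b) *every forward invariant has $K_{\mathtt{gen}}\supseteq\Pi$.*

The program $\mathsf Q_\varepsilon$ uses two such procedures. Their convex sets touch a fixed conic at points indexed by two disjoint, computably inseparable sets. A further procedure tests that no indexed point belongs to both. A summary that passes this test must exclude each point from one of the two convex sets, and so it separates the index sets.

## 6 Related Work

**Recursive probabilistic programs.** Olmedo et al. [18] give semantic proof rules for recursion, and [3] provides the first-order method studied here. Batz et al. [4] obtain a relatively complete assertion language for loop programs by means of arithmetic coding. Theorem 4.4 shows that the summaries of [3] need arithmetic even when the program performs none. Winkler and Katoen [23] study rational inductive bounds for probabilistic pushdown automata. That model has no non-determinism, and its exact return probabilities are algebraic [9].

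**Undecidability.** The closest result is the inapproximability theorem for recursive Markov decision processes [10]. From it we take the idea of using the call stack to force blind choices. The race in Lemma 4.2 adapts an amplification technique for probabilistic automata due to Freivalds [11], Condon and Lipton [7], and Gimbert and Oualhadj [12]; see Rote [20] for an exposition. Encoding signed quantities as perturbations of distributions goes back to Turakainen [21]. Bell [5] encodes Diophantine equations by commuting stochastic matrices. These works concern decision problems over families of inputs, whereas our theorems constrain all certificates of one true bound for one program.

**Invariant generation.** Almagor et al. [1] show that o-minimal invariants of linear loops eventually contain continuous interpolations of the orbit. The fractional throws of Section 2 are an instance of this phenomenon. Monniaux [17] proves that the existence of polyhedral invariants is undecidable for programs with linear arithmetic.

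In classical Hoare logic, Lipton [14] connects expressiveness with the definability of arithmetic. Apt, Bergstra and Meertens [2] and Blass and Gurevich [6] show that decidable assertions do not suffice, and our use of inseparable sets follows that tradition. Their programs have unbounded variables, and c.e. assertions do suffice in their setting [2]. In Theorem 5.1 the data are finite, and c.e. families of specifications fail as well.

## 7 Conclusion

On finite-data programs with sampling and non-determinism, first-order summaries are complete over an expansion of the real field exactly when it defines the integers. Enumerable summaries prove all true rational bounds exactly when an oracle of PA degree is available. Computable templates therefore cannot make the method of [3] complete, whichever solver is used. Our results concern summaries of the given program. They do not address methods that first transform it, for example by adding ghost state.

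## A Mathematical Background

**Theorem A.1 (Wilkie [22]).** *The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal: every definable subset of $\mathbb R$ is a finite union of points and intervals.*

**Theorem A.2 (Davis, Putnam, Robinson, Matiyasevich; see [15]).** *For every c.e. set $A\subseteq\mathbb N$ there is an integer polynomial $p$ such that $n\in A$ if and only if $p(n,y)=0$ for some tuple $y$ of natural numbers.*

**Theorem A.3 (Jockusch and Soare [13], Solovay; see [8, Chapter 2]).** *An oracle has PA degree if and only if it computes a member of every non-empty $\Pi^0_1$ class.* A $\Pi^0_1$ class is a subset of $\{0,1\}^{\mathbb N}$ whose complement is a c.e. union of cylinders.

**Theorem A.4 ([19, Chapter 7]).** *In a finite Markov decision process with non-negative terminal rewards, a memoryless deterministic scheduler attains the maximal expected reward.*

## B Omitted Proofs

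### Proof of Proposition 3.1

(a) Let $K$ be any family of non-empty compact sets, and put $\sigma_f(c)=\sup_{\mu\in K_f}\langle\mu,c\rangle$. Induction on $C$ shows that $\mathsf{post}_K(C)$ is non-empty and compact, and that for finite $c$,
$$\mathsf{et}^\sigma[C]\,c=\max\{\langle\nu,c\rangle:\nu\in\mathsf{post}_K(C)\}. \tag{2}$$
For a call, this holds because the $\nu_r$ can be optimised independently and $\mu\ge0$. If $K$ is a forward invariant, (2) gives $\Phi(\sigma)\le\sigma$ on finite vectors. By monotonicity, $\Phi^n(0)\le\sigma$ on finite vectors for all $n$.

(b) Each $K^S_f$ is compact and convex, and it contains $0$. If $\mu\in K^S_f$ and $c\le k_f(\ell)$, then $\langle\mu,c\rangle\le h_f(\ell)$. Hence $\langle\mu,c\rangle\le S_f(c)$.

By induction on $C$, we obtain $\langle\nu,c\rangle\le\mathsf{et}^S[C]\,c$ for all $\nu\in\mathsf{post}_{K^S}(C)$. The only non-trivial case is a call, where
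$$\sum_r\mu(r)\langle\nu_r,c\rangle\le S_f(r\mapsto\langle\nu_r,c\rangle)\le S_f(r\mapsto\mathsf{et}^S[C_r]\,c).$$
Now take $C=\mathrm{body}_f$ and $c=k_f(\ell)$. Condition (1) gives $\langle\nu,k_f(\ell)\rangle\le h_f(\ell)$ for all $\ell\in\Gamma_f$, so $\nu\in K^S_f$. ∎

### Proof of Lemma 4.1

Write distributions as row vectors. The matrices of `hit` and `swap` are
$$H=\begin{pmatrix}2/3&1/3&0\\0&2/3&1/3\\0&0&1\end{pmatrix},\qquad T=\begin{pmatrix}1&0&0\\0&0&1\\0&1&0\end{pmatrix}.$$
Non-empty compact convex sets form a forward invariant exactly if the following hold.

- (I1) $\mathbf e_0\in K_{\mathtt{balls}}$, and $\mu\in K_{\mathtt{balls}}$ implies $\frac14\mathbf e_2+\frac34\mu H\in K_{\mathtt{balls}}$.
- (I2) $\mu\in K_{\mathtt{balls}}$ and $\nu\in K_{\mathtt{audit}}$ imply $\frac12\mu T+\frac12\nu H\in K_{\mathtt{audit}}$.

The map in (I1) sends the first two coordinates $(x,y)$ to $(x/2,\ x/4+y/2)$. So in every forward invariant, $K_{\mathtt{balls}}$ contains the distributions $\mu_n$ with $\mu_n(0)=2^{-n}$ and $\mu_n(1)=n2^{-n-1}$.

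For $j\ge0$, put $L_j(\mu)=2\mu(1)-j\mu(0)$. For integers $i$ we have $i2^{-i}\le\frac12$, with equality at $i=1,2$. Therefore
$$L_j(\mu_n)=(n-j)2^{-n}\le2^{-j-1},\quad\text{with equality for }n=j+1,\ j+2. \tag{3}$$

For a sequence $\alpha=(\alpha_0,\alpha_1,\dots)$ of distributions in $K_{\mathtt{balls}}$, put
$$\nu_\alpha=\sum_{j\ge0}2^{-j-1}\alpha_jTH^j .$$
Start from any element of $K_{\mathtt{audit}}$ and apply (I2) with $\alpha_{n-1},\dots,\alpha_0$ in turn. As $n\to\infty$, the results converge to $\nu_\alpha$. Thus $\nu_\alpha$ is a distribution in $K_{\mathtt{audit}}$.

From the states $0$, $1$ and $2$, the probabilities of not being in state $2$ after $j$ steps of $H$ are $(2/3)^j(1+j/2)$, $(2/3)^j$ and $0$, respectively. For a distribution $\mu$, it follows that
$$1-(\mu TH^j)(2)=(2/3)^j\big((1+\tfrac j2)\mu(0)+\mu(2)\big)=(2/3)^j\big(1-\tfrac12L_j(\mu)\big).$$
Sum over $j$, using $\sum_j3^{-j}=\frac32$ and $\sum_j3^{-j}2^{-j-1}=\frac35$. This gives
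$$\nu_\alpha(2)=\frac14+\frac14\sum_j3^{-j}L_j(\alpha_j)=\frac25+\frac14\sum_j3^{-j}\big(L_j(\alpha_j)-2^{-j-1}\big). \tag{4}$$

(a) Let $K_{\mathtt{balls}}$ be the closed convex hull of the $\mu_n$. It satisfies (I1), because the affine map there sends $\mu_n$ to $\mu_{n+1}$. Let $K_{\mathtt{audit}}$ be the set of all $\nu_\alpha$. It is a continuous affine image of $K_{\mathtt{balls}}^{\mathbb N}$, hence compact and convex. It satisfies (I2), which amounts to prepending $\mu$ to $\alpha$. By (3) and (4), $\nu(2)\le2/5$ on $K_{\mathtt{audit}}$. Proposition 3.1(a) then gives $\mathsf{et}[\mathtt{audit}]\,\mathbf e_2\le2/5$.

Conversely, every forward invariant contains $\nu_\alpha$ for $\alpha_j=\mu_{j+1}$, and this distribution has $\nu_\alpha(2)=2/5$. Proposition 3.1(b), applied to the canonical summary, gives the reverse inequality.

(b) Fix $j$ and a distribution $\mu\in K_{\mathtt{balls}}$. Take $\alpha_j=\mu$, and $\alpha_i=\mu_{i+1}$ for $i\ne j$. By (3), (4) and the hypothesis,
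$$L_j(\mu)\le2^{-j-1}.$$
Write $t=n+s$ with an integer $n\ge1$ and $0\le s<1$. For $\mu=(x,tx/2,1-x-tx/2)$, the case $j=n-1$ reads $(1+s)x\le2^{-n}$.

On the segment from $\mu_n$ to $\mu_{n+1}$, the form $L_{n-1}$ is constantly $2^{-n}$, and the ratio $2\mu(1)/\mu(0)$ runs continuously from $n$ to $n+1$. So equality is attained, and $1/\psi(t)=2^n(1+s)$.

Finally, consider the equation $2\psi(t)=3\psi(t+\frac12)$. For $s<\frac12$ it becomes $3+2s=3+3s$, which holds exactly for $s=0$. For $s\ge\frac12$ it becomes $2+4s=3+3s$, which has no solution below $1$. ∎

### Proof of Lemma 4.2

(a) Extend the invariant by the following sets of subdistributions:
$$K_{\mathtt{race}}=\{\mu:(1-\varepsilon)\mu(1)\le\varepsilon\mu(2)\},\qquad K_{\mathtt{main}}=\{\xi:\xi(1)\le\varepsilon\}.$$
The first branch of `race` yields $\varepsilon\mathbf e_1+(1-\varepsilon)\mathbf e_2\in K_{\mathtt{race}}$. The second branch multiplies $\mu(1)$ by some $\nu(2)\le\theta$ and multiplies $\mu(2)$ by $\theta$. So it preserves $K_{\mathtt{race}}$.

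An element of $\mathsf{post}_K(\mathrm{body}_{\mathtt{main}})$ gives the result $1$ a mass of at most
$$\mu(1)+\varepsilon(1-\mu(1)-\mu(2))\le\varepsilon ,$$
where $\mu\in K_{\mathtt{race}}$. Thus $K$ is a forward invariant, and the value is at most $\varepsilon$. Choosing the first branch of `race` at once attains $\varepsilon$.

(b) Let $K=K^S$, and suppose that a distribution $\nu\in K_g$ has $\nu(2)=\theta'>\theta$. By induction on $n$, the set $K_{\mathtt{race}}$ contains the distribution $\lambda_n$ on $\{0,1,2\}$ with
$$\lambda_n(1)=\varepsilon\theta'^n,\qquad\lambda_n(2)=(1-\varepsilon)\theta^n .$$
Let $b=\max\{\xi(1):\xi\in K_{\mathtt{main}}\}$. Invariance for `main` gives $b\ge\lambda_n(1)+\lambda_n(0)\,b$. Hence
$$b\ge\frac{\varepsilon\theta'^n}{\varepsilon\theta'^n+(1-\varepsilon)\theta^n},$$
and the right side tends to $1$. This contradicts $b\le S_{\mathtt{main}}(\mathbf e_1)<1$. ∎

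### Proof of Theorem 4.3

The set $K^S_{\mathtt{balls}}$ is first-order definable from $\Gamma_{\mathtt{balls}}$, $k_{\mathtt{balls}}$ and $h_{\mathtt{balls}}$, and hence so is $\psi$. It therefore suffices to verify the hypothesis of Lemma 4.1(b).

*Case (a).* The hypothesis follows from Proposition 3.1(b).

*Case (b).* We have $\mathsf P_\varepsilon=\mathrm{Amp}(\mathtt{audit},2/5,\varepsilon)$. Its value is $\varepsilon$ by Lemmas 4.1(a) and 4.2(a). The hypothesis follows from Lemma 4.2(b).

*Case (c).* Restrict $k_{\mathtt{balls}}$ and $k_{\mathtt{audit}}$ to the results $\{0,1,2\}$, and call the resulting summary $S'$. Write $c|$ for the restriction of $c$. Then $S'_f(c|)\le S_f(c)$. By induction on the commands of these two procedures, $\mathsf{et}^{S'}[C]\,(c|)\le\mathsf{et}^S[C]\,c$. So $S'$ is inductive, and we verify the hypothesis for $K^{S'}$.

Suppose that $\nu\in K^{S'}_{\mathtt{audit}}$ has $\nu(2)=\theta'>2/5$. Then $S_{\mathtt{audit}}(c)\ge\theta'c(2)$ for all $c$. Condition (1) and monotonicity give $S_f(c)\ge\mathsf{et}^S[\mathrm{body}_f]\,c$ for all $c$. Hence $v(a)=S_{\mathtt{bet}}(a\cdot\mathrm{id})$ satisfies
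$$v(a)\ge\max\big(a,\ \tfrac{\theta'}2\,v(5a)\big).$$
It follows that $v(1)\ge(5\theta'/2)^n$ for all $n$, which contradicts $v(1)<\infty$.

For the true value, let $v_n(a)=\Phi^n(0)_{\mathtt{bet}}(a\cdot\mathrm{id})$. Lemma 4.1(a) and Proposition 3.1(a) give $v_{n+1}(a)\le\max(a,v_n(5a)/5)$. So $v_n(a)\le a$ for all $n$, and returning at once attains $a$.

Finally, `balls`, `audit` and `bet` call themselves with probability at most $\frac34$, $\frac12$ and $\frac12$, respectively. Counting the initial call, their expected numbers of calls are at most $4$, $2+4=6$ and $2(1+6)=14$. ∎

### Proof of Theorem 4.4

The implications (ii) ⇒ (iii) ⇒ (i) follow from Theorem 4.3(b).

For (i) ⇒ (ii), put $R^0_f=\{0\}$ and $R^{n+1}_f=\mathsf{post}_{R^n}(\mathrm{body}_f)$. These are finite sets of rational vectors, computable from $n$. By (2), $\Phi^n(0)_f(c)=\max_{\mu\in R^n_f}\langle\mu,c\rangle$. Thus
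$$\mathsf{et}[f]\,c=\sup\Big\{\langle\mu,c\rangle:\mu\in\bigcup_nR^n_f\Big\}. \tag{5}$$
The union is a c.e. set of rational vectors, so it is definable in $(\mathbb R,+,\cdot,<,\mathbb Z)$. By (5), so is the canonical summary. ∎

### Proof of Proposition 4.5

(a) Without $\square$, the sets $R^n_f$ are singletons. Their elements increase to the least non-negative solution of a polynomial system with rational coefficients. This solution is definable in the real field without parameters, so it is algebraic. By (5), $\mathsf{et}[f]$ is linear.

Without $\oplus_p$, all $R^n_f$ lie in the finite set $\{0\}\cup\{\mathbf e_d:d\in D\}$, and (5) applies again.

With only tail calls, $P$ is a finite Markov decision process. By Theorem A.4, $\mathsf{et}[f]$ is a maximum of finitely many rational linear forms.

(b) Put $\top_f(c)=\max_dc(d)$. Then $\Phi(\top)\le\top$, so $h=\Phi^n(\top)$ gives a direct inductive summary. By (2), each $h_f$ is a maximum of finitely many rational linear forms.

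Both $\Phi^n(\top)$ and $\Phi^n(0)$ describe the program cut off at depth $n$. In the first, a deeper call returns a value chosen by the scheduler. In the second, it aborts. The runs agree until such a call occurs, so the values at $\mathbf e_1$ differ by at most $\rho_n$. ∎

### Proof of Lemma 5.3

Let $b_x$ be the joint law of $s$ independent variables $\min(\mathrm{Bin}(x_i,\frac12),\Delta+1)$. The first branch of `bins` yields $\tau\otimes b_0$ for $\tau\in\mathsf{post}_K(B)$. Branch $i$ acts by a linear map that sends $\tau\otimes b_x$ to $\tau\otimes b_{x'}$, where $x'$ is $x$ with $x_i$ incremented. Hence in every forward invariant, $K_{\mathtt{bins}}$ contains all $\tau\otimes b_x$. Conversely, the closed convex hull of these vectors is closed under all branches.

For $j\in\{0,\dots,\Delta\}^s$ we have $b_x(j)=2^{-|x|}\prod_i\binom{x_i}{j_i}$. Therefore
$$\sum_jb_x(j)\gamma_{u,j}=2^{-|x|}q_u(x).$$
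So $C$ acts on $K_{\mathtt{bins}}$ by a linear map that sends $\tau\otimes b_x$ to $o(\tau,x)$. Both claims follow. ∎

### Proof of Lemma 5.4

Let $B$ call `gen` four times and return the tuple of results, so that $U=\{0,1,2\}^4$. Put
$$a_u=\frac14\sum_{i=1}^4\mathbf e_{u_i},\qquad q_u=\begin{cases}(w_0,w_1,w_2)-W\mathbf e_{u_4}&\text{if }u_1,u_2,u_3\text{ are distinct},\\0&\text{otherwise.}\end{cases}$$
In the first case $a_u$ has three positive entries, so the assumptions of Lemma 5.3 hold. Since $2^{-|x|}W(x)$ is bounded on $\mathbb N^s$, we can choose $\kappa$ such that
$$0<\delta(x):=\kappa2^{-|x|}W(x)\le\tfrac14\qquad\text{for all }x\in\mathbb N^s .$$
The body of `gen` chooses non-deterministically between returning a sample from $\pi(x^\circ)$ and running $C$.

(a) Put $K_{\mathtt{gen}}=\Pi$, and take $K_{\mathtt{bins}}$ from Lemma 5.3(b). It remains to show that $O_K\subseteq\Pi$.

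Let $\tau\in\mathsf{post}_K(B)$. Under $\tau$, the law of each $u_i$ given the earlier results lies in $\Pi$. By convexity, so do the marginals $\tau_1,\tau_2,\tau_3$. For $v=(u_1,u_2,u_3)$, let $\tau(v)$ be its probability, and let $\mu_v\in\Pi$ be the law of $u_4$ given $v$. Put $\delta_v=\delta(x)$ if the entries of $v$ are distinct, and $\delta_v=0$ otherwise. Then
$$o(\tau,x)=\tfrac14(\tau_1+\tau_2+\tau_3)+\sum_v\tau(v)\Big(\big(\tfrac14-\delta_v\big)\mu_v+\delta_v\,\pi(x)\Big). \tag{6}$$
This is a convex combination of points of $\Pi$.

(b) Let $K$ be a forward invariant, and let $\mu\in K_{\mathtt{gen}}$ be a distribution on $\{0,1,2\}$. Apply Lemma 5.3(a) with $\tau=\mu^{\otimes4}$. The computation in (6) gives
$$\mu+6\,\delta(x)\,\mu(0)\mu(1)\mu(2)\,\big(\pi(x)-\mu\big)\in K_{\mathtt{gen}}. \tag{7}$$
Fix $x$. The set $K_{\mathtt{gen}}$ is closed and contains $\pi(x^\circ)$. So there is a largest $t\in[0,1]$ such that $\mu=(1-t)\pi(x^\circ)+t\pi(x)$ lies in $K_{\mathtt{gen}}$. If $t<1$, then $\mu$ has three positive entries, and (7) yields a larger $t$. Hence $\pi(x)\in K_{\mathtt{gen}}$. Since $K_{\mathtt{gen}}$ is closed and convex, it contains $\Pi$. ∎

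### Proof of Theorem 5.1

*The generators.* For $i=0,1$, let $A_i=\{n:\varphi_n(n)=i\}$. These sets are c.e. and disjoint. Choose polynomials $p_i$ for them by Theorem A.2. Let $\mathtt{gen}_i$, $\pi_i$ and $\Pi_i$ be given by Lemma 5.4 for
$$(w_0,w_1,w_2)(m,y)=\big(1,\ m,\ m^2+(m+1)^2p_i(m,y)^2\big).$$
All three entries are positive at $m=1$, so the lemma applies. For $n\in\mathbb N$, define the linear form
$$\Lambda_n(\mu)=(n+2)^2\big(n^2\mu(0)-2n\mu(1)+\mu(2)\big).$$
Write $p=p_i(m,y)$. Then
$$\Lambda_n(\pi_i(m,y))=(n+2)^2\,\frac{(n-m)^2+(m+1)^2p^2}{W},\qquad 0<W\le(m+1)^2(1+p^2).$$
There are three cases.

- If $p\ne0$, the value is at least $4p^2/(1+p^2)\ge1$.
- If $p=0$ and $m\ne n$, it is at least $1$, because $m+1\le n+1+|n-m|\le(n+2)|n-m|$.
- If $p=0$ and $m=n$, it is $0$.

Thus $\Lambda_n\ge0$ on $\Pi_i$. If $n\notin A_i$, then $\Lambda_n\ge1$ on $\Pi_i$. If $n\in A_i$, then $\Lambda_n$ has a zero in $\Pi_i$.

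*The program.* Apply Lemma 5.3 once more, with $U=\{0,1,2\}$ and the single variable $n$. The command $B$ returns the result of $\mathtt{gen}_0$ or $\mathtt{gen}_1$, chosen by a fair coin. Put
$$a_u=\tfrac12(\mathbf e_0+\mathbf e_2),\qquad q_u(n)=\big(1-2\Lambda_n(\mathbf e_u)\big)(\mathbf e_2-\mathbf e_0).$$
Let the resulting command $C$ be the body of a procedure `test`. For distributions $\mu,\mu'$ on $\{0,1,2\}$,
$$o\big(\tfrac12(\mu+\mu'),n\big)(2)=\tfrac12+\kappa2^{-n}\big(1-\Lambda_n(\mu)-\Lambda_n(\mu')\big). \tag{8}$$
Define $\mathsf Q_\varepsilon=\mathrm{Amp}(\mathtt{test},\frac12,\varepsilon)$.

*Its value.* Since $A_0\cap A_1=\emptyset$, we have $\Lambda_n(\mu)+\Lambda_n(\mu')\ge1$ for all $n$, all $\mu\in\Pi_0$ and all $\mu'\in\Pi_1$. By Lemmas 5.4(a) and 5.3(b) and by (8), there is a forward invariant with $\nu(2)\le\frac12$ on $K_{\mathtt{test}}$. Lemma 4.2(a) gives $\mathrm{val}(\mathsf Q_\varepsilon)=\varepsilon$.

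*Its summaries.* Let $S$ be an $X$-effective inductive summary that proves a bound below $1$. Let $M_i$ be the set of distributions on $\{0,1,2\}$ that lie in $K^S_{\mathtt{gen}_i}$, and put
$$V_i=\{n:\Lambda_n>0\text{ on }M_i\}.$$
We establish three properties of these sets.

First, $V_0\cup V_1=\mathbb N$. Otherwise there are $n$, $\mu\in M_0$ and $\mu'\in M_1$ with $\Lambda_n(\mu)\le0$ and $\Lambda_n(\mu')\le0$. By Lemma 5.3(a) and (8), $K^S_{\mathtt{test}}$ then contains a distribution $\nu$ with $\nu(2)>\frac12$. This contradicts Lemma 4.2(b).

Second, $V_i\cap A_i=\emptyset$. Indeed, $M_i\supseteq\Pi_i$ by Lemma 5.4(b), and $\Lambda_n$ has a zero in $\Pi_i$ for $n\in A_i$.

Third, $V_i$ is c.e. relative to $X$. Approximating $k_f(\ell)$ from below and $h_f(\ell)$ from above shows that
$$K^S_f=\{\mu\text{ a subdistribution}:\langle\mu,c\rangle\le z\text{ for all }(c,z)\in E_f\}.$$
The distributions $\mu$ on $\{0,1,2\}$ with $\Lambda_n(\mu)\le0$ form a compact set. So $n\in V_i$ if and only if finitely many of the inequalities from $E_{\mathtt{gen}_i}$ have no common solution in that set. For each finite list of inequalities, this is a decidable question of rational linear programming.

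Given $n$, use $X$ to enumerate $V_0$ and $V_1$ until $n$ appears in one of them, and let $F(n)$ be the index of that set. Then $F$ is total and $n\notin A_{F(n)}$. That is, $F(n)\ne\varphi_n(n)$ whenever the latter is defined. So $X$ has PA degree. ∎

### Proof of Theorem 5.2

The implications (ii) ⇒ (iii) ⇒ (i) follow from Theorem 5.1.

For (i) ⇒ (ii), let $I=(\mathbb Q\cap[0,1])^D$. Consider families of functions $h_f:I\to[0,1]$ such that
$$h_f(c)\le h_f(c')+\max_d\max\big(c(d)-c'(d),0\big)\qquad\text{for all }c,c'\in I. \tag{9}$$
Each such $h_f$ extends uniquely to a monotone function on $[0,1]^D$ that is $1$-Lipschitz in the maximum norm. Require in addition that
$$h_{\mathtt{main}}(\mathbf e_1)\le\beta,\qquad\mathsf{et}^h[\mathrm{body}_f]\,c\le h_f(c)\quad\text{for all }f\text{ and all }c\in I. \tag{10}$$
Code a family by interleaving binary expansions of its countably many values.

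A violation of (9), or of the first inequality in (10), is detected from finitely many bits. Under (9), the number $\mathsf{et}^h[\mathrm{body}_f]\,c$ can be computed from the code to any precision. To do so, round each intermediate vector to a point of $I$; the Lipschitz property bounds the accumulated error. Hence a violation of the remaining inequalities is also detected from finitely many bits. The codes that satisfy (9) and (10) therefore form a $\Pi^0_1$ class.

This class is non-empty, because $h_f=\mathsf{et}[f]$ satisfies (10) and, by (5), also (9). By Theorem A.3, $X$ computes a member $h$ of the class. By continuity, (10) extends to all of $[0,1]^D$. So the direct summary given by $h$ is inductive and proves $\beta$. Again by continuity, the witness $\ell$ in the definition of $E_f$ can be taken rational. Hence the summary is $X$-effective. ∎
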